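# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR LINEAR TIME OPTIMAL PROBLEMS WITH CONVEX STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive Fattorini's maximum principle for linear time optimal problems with convex state constraints, under his reachability hypothesis, from one separation and without compactness arguments. The integrability of the multiplier asserted in his theorem is proved under an additional condition, satisfied for instance when the origin is interior to the control set; an example shows that without some such condition this assertion is false.

*Keywords:* maximum principle, time optimal controls, state constraints, point targets.

**1. Introduction.** Consider the problem of driving the system $y'=Ay+Bu$ to a convex target $Y$ in minimum time, with $u(t)\in U$ and $y(t)\in M$. Fattorini [4, Theorem 3.1] gave a maximum principle for this problem that admits point targets. The sets $U$ and $M$ are closed and convex with interior points, and the main hypothesis is that the difference of a reachable set and $Y$ contains a ball of a smaller space $D(K)$.

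The proof in [4] separates two convex sets at each of a sequence of times increasing to the optimal time. It then takes a weak limit of the multipliers and shows that this limit is not zero. These steps depend on weak compactness of the admissible controls and on compactness of the control-to-trajectory map. A Fubini theorem for vector measures then produces the costate.

We separate once, at the optimal time. The set we use consists of the perturbations of the constraints that some control can absorb. If it were a neighborhood of the origin, a geometric series of controls would reach the target ahead of time (Lemma 3.3). Hence it has a supporting functional at the origin, and this functional is the multiplier. No sequence of multipliers appears, so there is no limit to take and no separate proof of nontriviality. The Fubini theorem is not needed either, and no lemma of [4] is used.

One assertion of [4, Theorem 3.1] has to be corrected. The terminal multiplier $z$ is said there to satisfy $\int_0^1\|B^*S(t)^*z\|\,dt<\infty$. This can fail under the printed hypotheses, even for a point target (Section 4). We prove it under a condition (d), which holds if $0\in\operatorname{Int}(U)$, and also if $D(A)\subseteq D(K)$ and $B$ maps an interior point of $U$ into the state space. All the other assertions are proved without (d), under weaker hypotheses than those of [4].

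Separation at the optimal time is classical in finite dimensions [1]. For infinite dimensional problems without state constraints, see [3] and [5] for the system $y'=Ay+u$, the appendix of [13] for a short proof when the target is a ball, and [14] for the null target. State constraints with inward pointing conditions are treated in [6]. We know of no proof of the theorem of [4] other than the original one.

Several of our tools are borrowed. Obtaining multipliers from a set of perturbations is standard in convex duality [12]. The series in Lemma 3.3 is the one in Banach's proof of the open mapping theorem, adapted to convex sets as in [9] and [11]; compare also the cancellation law in [10]. Comparison of reachable sets by a time shift, spike perturbations, and the use of step functions to obtain integrability all occur in [4].

**2. Preliminaries.** All spaces are real. The system is
$$y'(t)=Ay(t)+Bu(t),\qquad y(0)=\zeta, \tag{2.1}$$
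where $A$ generates a strongly continuous semigroup $S(t)$ in a Banach space $E$. We assume that $S(t)$ is continuous in the operator norm for $t>0$, as is the case if it is compact or analytic. Let $E^\odot$ be the closed invariant subspace of $E^*$ where $S(t)^*$ is strongly continuous [8, Chapter XIV]. Norm continuity gives
$$S(t)^*E^*\subseteq E^\odot\qquad(t>0). \tag{2.2}$$

Controls take values in $X^*$, with $X$ a separable Banach space, and $B:X^*\to E$ is bounded. As in [4], we assume

(a) $B^*E^\odot\subseteq X$,

(b) $E$ and $E^\odot$ are separable, and $E^{\odot\odot}=E$.

The compactness hypothesis (c) of [4] is replaced by one of its consequences,

(c′) the control set $U\subseteq X^*$ is bounded.

A control is *admissible* if it takes values in $U$ and $\langle x,u(\cdot)\rangle$ is measurable for each $x\in X$. Its trajectory is the continuous function
$$y(t,u)=S(t)\zeta+\int_0^tS(t-\tau)Bu(\tau)\,d\tau. \tag{2.3}$$
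This is a Bochner integral by Pettis' measurability theorem [2, Chapter II], since the integrand is bounded and $E^\odot$-weakly measurable, $E$ is separable, and $E^\odot$ determines an equivalent norm on $E$. By (c′), the trajectories are uniformly bounded on bounded intervals. We write $R(t)$ for the set of all $y(t,u)$ with $u$ admissible.

If $\phi\in E^\odot$, then $B^*S(t)^*\phi$ is a continuous $X$-valued function of $t\ge0$, and
$$\Big\langle\phi,\int_a^sS(s-\tau)Bw(\tau)\,d\tau\Big\rangle=\int_a^s\langle B^*S(s-\tau)^*\phi,w(\tau)\rangle\,d\tau \tag{2.4}$$
for any bounded $w$ measurable in the above sense.

In some applications in [4], $B$ takes values in the larger space $(E^\odot)^*$. Then $S(t)B$ is to be read as $(S(t)^*|_{E^\odot})^*B$, which by (b) maps into $E$ for $t>0$. Our proof covers this case without change.

Let $K$ be an operator in $E$ with a bounded, everywhere defined inverse and with $S(t)E\subseteq D(K)$ for $t>0$. With the norm $\|Ky\|$, the domain $D(K)$ is a Banach space continuously embedded in $E$. By the closed graph theorem, $S(t):E\to D(K)$ is bounded for $t>0$. We denote the dual of $D(K)$ by $E^*(K)$, as in [4, (3.1)] (see Remark 5.2).

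For $z\in E^*(K)$ and $t>0$, define $S(t)^*z\in E^*$ by $\langle S(t)^*z,y\rangle=\langle z,S(t)y\rangle$. Since $S(t)^*z=S(t-\delta)^*S(\delta)^*z$ for $0<\delta<t$, this is a continuous $E^\odot$-valued function of $t>0$. The subspace $E_1^*(K,B)\subseteq E^*(K)$ is defined by
$$\int_0^1\|B^*S(t)^*z\|\,dt<\infty. \tag{2.5}$$

By Singer's representation theorem [7], the dual of $C(0,\bar t;E)$ is the space $\Sigma(0,\bar t;E^*)$ of regular $E^*$-valued Borel measures $\mu$ on $[0,\bar t]$ with finite variation $|\mu|$. The pairing is $\langle\mu,f\rangle=\int\langle\mu(dt),f(t)\rangle$. The *costate* of a pair $(\mu,z)\in\Sigma(0,\bar t;E^*)\times E^*(K)$ is the function $\bar z(s)\in E^*$, $0\le s<\bar t$, given by
$$\langle\bar z(s),y\rangle=\langle z,S(\bar t-s)y\rangle+\int_{[s,\bar t]}\langle\mu(dt),S(t-s)y\rangle\qquad(y\in E). \tag{2.6}$$
This formula defines the solution of $d\bar z=-A^*\bar z\,dt-\mu(dt)$, $\bar z(\bar t)=z$.

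**3. The maximum principle.** Let $M\subseteq E$ and $Y\subseteq D(K)$. An admissible control $\bar u$ with trajectory $\bar y$ is *time optimal*, with optimal time $\bar t>0$, if $\bar y(t)\in M$ for $0\le t\le\bar t$, $\bar y(\bar t)\in Y$, and no admissible control satisfies both conditions on a shorter interval. Let $\mathbf M$ be the set of $M$-valued functions in $C(0,\bar t;E)$.

**Theorem 3.1.** *Under the assumptions of Section 2, let $U$, $M$, $Y$ be convex and closed ($Y$ closed in $E$), with $\operatorname{Int}(M)\ne\emptyset$. Let $\bar u$ be time optimal, and suppose that*
$$R(\tilde t)-Y\ \text{ contains a ball of }D(K)\text{ for some }\tilde t\in(0,\bar t]. \tag{3.1}$$

(i) *There is a nonzero pair $(\mu,z)\in\Sigma(0,\bar t;E^*)\times E^*(K)$ such that $\mu\in N_{\mathbf M}(\bar y)$ and $z\in N_Y(\bar y(\bar t))$, that is,*
$$\langle\mu,m-\bar y\rangle\le0\quad(m\in\mathbf M),\qquad\langle z,\eta-\bar y(\bar t)\rangle\le0\quad(\eta\in Y), \tag{3.2}$$
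*and such that, for almost all $s\in[0,\bar t]$, the costate $\bar z(s)$ belongs to $E^\odot$ and*
$$\langle B^*\bar z(s),\bar u(s)\rangle=\min_{v\in U}\langle B^*\bar z(s),v\rangle. \tag{3.3}$$

(ii) *Moreover, $z\in E_1^*(K,B)$ provided that*

(d) *there are an admissible control $u^0$ and $\rho>0$ such that $y(\bar t,u^0)\in D(K)$ and $u^0(t)+v\in U$ for $0\le t\le\bar t$, $\|v\|\le\rho$.*

If $0\in\operatorname{Int}(U)$, then (d) holds with $u^0=0$. If $D(A)\subseteq D(K)$ and $Bv_0\in E$ for some $v_0\in\operatorname{Int}(U)$, then it holds with $u^0\equiv v_0$, because $\int_0^{\bar t}S(t)Bv_0\,dt\in D(A)$.

The proof rests on two lemmas. We say that an admissible control $u$ *absorbs* a pair $(f,q)\in C(0,\bar t;E)\times D(K)$ if
$$y(t,u)+f(t)\in M\quad(0\le t\le\bar t),\qquad y(\bar t,u)+q\in Y. \tag{3.4}$$
Let $G$ be the set of pairs absorbed by some admissible control.

The map $u\mapsto y(\cdot,u)$ is affine and continuous in the supremum norms, $U$ is bounded, and $U,M,Y$ are closed and convex. Therefore, if $u_k$ absorbs $p_k$ and the $p_k$ are bounded, then
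$$\sum\lambda_ku_k\ \text{ absorbs }\ \sum\lambda_kp_k\qquad\Big(\lambda_k\ge0,\ \sum\lambda_k=1\Big), \tag{3.5}$$
whether the sums are finite or infinite. In particular, $G$ is convex.

**Lemma 3.2.** *$G$ has interior points.*

*Proof.* Using $\bar u$ up to time $\bar t-\tilde t$ and an arbitrary admissible control afterwards, we get
$$R(\bar t)\supseteq R(\tilde t)+S(\tilde t)\big(\bar y(\bar t-\tilde t)-\zeta\big).$$
The last vector lies in $D(K)$. By (3.1), $Y-R(\bar t)$ thus contains a closed ball of $D(K)$, say with center $q_0$ and radius $r>0$. For each $q$ with $\|Kq\|\le r$, choose an admissible $u_q$ with $y(\bar t,u_q)+q_0+q\in Y$.

Let $M$ contain the closed ball with center $m_0$ and radius $2\varepsilon>0$. Since trajectories are uniformly bounded, there is $\theta\in(0,1]$ with $\theta\|y(\cdot,u_q)-y(\cdot,u_0)\|\le\varepsilon$ for all these $q$. Then $(1-\theta)u_0+\theta u_q$ absorbs
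$$\big(m_0-y(\cdot,u_0)+f,\ q_0+\theta q\big)$$
whenever $\|f\|\le\varepsilon$ and $\|Kq\|\le r$. These pairs fill a neighborhood of $(m_0-y(\cdot,u_0),q_0)$. ∎

**Lemma 3.3.** *The origin is not an interior point of $G$.*

*Proof.* For $0<h\le\bar t/2$ and $d\in E$, let
$$J_hd=\big(f,\ S(\bar t-h)d\big),\qquad f(t)=S(\max\{t-h,0\})\,d.$$
From time $h$ on, this is the effect of a jump $d$ of the state at time $h$. The linear operators $J_h:E\to C(0,\bar t;E)\times D(K)$ are bounded uniformly in $h$, since $S(\bar t-h)=S(\bar t/2)S(\bar t/2-h)$.

Suppose that $0\in\operatorname{Int}(G)$. Then there is $r>0$, independent of $h$, such that $J_hd\in G$ whenever $\|d\|\le2r$. By (2.3) and (c′), we can fix $h$ so small that $\|y(h,u)-\zeta\|\le r$ for every admissible $u$.

Set $d_1=0$. Given $d_k$ with $\|d_k\|\le 2r$, choose a control $u_k$ absorbing $J_hd_k$ and set
$$d_{k+1}=2\big(\zeta-y(h,u_k)\big).$$
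Then $\|d_{k+1}\|\le2r$, so the construction continues. By (3.5), the control $u=\sum_{k\ge1}2^{-k}u_k$ absorbs $J_hd$, where
$$d=\sum_{k\ge1}2^{-k}d_k=\sum_{k\ge1}2^{-k}\big(\zeta-y(h,u_k)\big)=\zeta-y(h,u).$$
Consequently, the function
$$y(t+h,u)+S(t)d\qquad(0\le t\le\bar t-h)$$
starts at $\zeta$, and it is the trajectory of the admissible control $u(\cdot+h)$. By (3.4), it stays in $M$ and ends in $Y$. This contradicts the optimality of $\bar t$. ∎

*Proof of Theorem 3.1.* By the two lemmas and the Hahn–Banach theorem, there is a nonzero $(\mu,z)\in\Sigma(0,\bar t;E^*)\times E^*(K)$ with
$$\langle\mu,f\rangle+\langle z,q\rangle\le0\qquad((f,q)\in G).$$
The control $\bar u$ absorbs $(m-\bar y,0)$ for $m\in\mathbf M$, and $(0,\eta-\bar y(\bar t))$ for $\eta\in Y$. This gives (3.2).

If $u$ is admissible and $\xi=y(\cdot,u)-\bar y$ satisfies $\xi(\bar t)\in D(K)$, then $u$ absorbs $(-\xi,-\xi(\bar t))$. Hence
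$$\langle\mu,\xi\rangle+\langle z,\xi(\bar t)\rangle\ge0. \tag{3.6}$$

To prove (3.3), let $s\in(0,\bar t)$ be a point which is not an atom of $|\mu|$ and at which
$$\frac1h\int_{s-h}^s\langle x,\bar u(\tau)\rangle\,d\tau\to\langle x,\bar u(s)\rangle\quad\text{as }h\to0+,\text{ for all }x\in X. \tag{3.7}$$
Almost every $s$ qualifies: the atoms are countable, and since $\bar u$ is bounded it suffices to check (3.7) on a countable dense subset of $X$. By (2.6),
$$\|\bar z(s)-S(\delta)^*\bar z(s+\delta)\|\le C\,|\mu|\big([s,s+\delta)\big)\to0\qquad(\delta\to0+),$$
so $\bar z(s)\in E^\odot$ by (2.2).

Given $v\in U$ and $0<h<s$, let $u=v$ on $(s-h,s)$ and $u=\bar u$ elsewhere. The corresponding $\xi$ vanishes on $[0,s-h]$, is uniformly $O(h)$, and equals $S(t-s)\xi(s)$ for $t\ge s$. In particular $\xi(\bar t)\in D(K)$, and by (2.6) inequality (3.6) reads
$$\int_{(s-h,s)}\langle\mu(dt),\xi(t)\rangle+\langle\bar z(s),\xi(s)\rangle\ge0.$$
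The first term is $o(h)$, because $|\mu|((s-h,s))\to0$. By (2.4) and (3.7), the second is
$$\int_{s-h}^s\langle B^*S(s-\tau)^*\bar z(s),v-\bar u(\tau)\rangle\,d\tau=h\langle B^*\bar z(s),v-\bar u(s)\rangle+o(h).$$
Dividing by $h$ and letting $h\to0$, we obtain (3.3). This proves (i).

Now assume (d), and let $0<\delta<\bar t$. Let $w$ be an $X^*$-valued step function with $\|w(\tau)\|\le\rho$ that vanishes for $\tau>\bar t-\delta$. The control $u=u^0-w$ is admissible, and
$$y(\bar t,u)=y(\bar t,u^0)-S(\delta)\int_0^{\bar t-\delta}S(\bar t-\delta-\tau)Bw(\tau)\,d\tau\ \in D(K).$$
By (3.6), and (2.4) with $\phi=S(\delta)^*z$,
$$\int_0^{\bar t-\delta}\langle B^*S(\bar t-\tau)^*z,w(\tau)\rangle\,d\tau\le\langle\mu,y(\cdot,u)-\bar y\rangle+\langle z,y(\bar t,u^0)-\bar y(\bar t)\rangle\le C,$$
where $C$ does not depend on $w$ or $\delta$. Since $B^*S(t)^*z$ is continuous for $t>0$, the supremum of the left side over $w$ is $\rho\int_\delta^{\bar t}\|B^*S(t)^*z\|\,dt$. Letting $\delta\to0$ gives (2.5), and (ii) is proved. ∎

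**4. A system with no integrable multiplier.** We show that (d) cannot be replaced by $\operatorname{Int}(U)\ne\emptyset$, which is what [4, Theorem 3.1] assumes.

**Example 4.1.** Let $E=\ell^2$, $A\{y_n\}=\{-ny_n\}$ and $K=(-A)^3$. The semigroup is compact and analytic, and commutes with $K$. With $b=\{1/n\}$, take
$$X=X^*=\mathbb R\times\ell^2,\qquad B(\alpha,v)=\alpha b+A^{-2}v,\qquad U=[0,1]\times\{\|v\|\le1\},$$
and $M=E$, $\zeta=0$. The spaces are separable Hilbert spaces and $U$ is closed, bounded and convex, so hypotheses (a), (b), (c) of [4] hold. Also, $U$ has interior points and contains the origin.

Put $g(t)=\|S(t)b\|>0$, and define
$$\bar u(s)=\Big(0,\ -\frac{S(1-s)b}{g(1-s)}\Big)\quad(0\le s\le1),\qquad\eta=y(1,\bar u),\qquad Y=\{\eta\}.$$
Then
$$\eta_n=-\frac1{n^3}\int_0^1\frac{e^{-2nt}}{g(t)}\,dt=O(n^{-4}),\qquad\sum n\eta_n=-\int_0^1g(t)\,dt.$$
In particular, $\eta\in D(K)$.

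The constant control $(0,v)$ reaches $\{n^{-3}(1-e^{-nt})v_n\}$ at time $t$. Hence $R(t)$ contains the ball $\|Ky\|\le1-e^{-t}$, and (3.1) holds for every $\tilde t>0$.

Suppose that an admissible control $(\alpha(\cdot),v(\cdot))$ reaches $\eta$ at time $t$. The contribution of $\alpha$ to each coordinate is nonnegative, so
$$-\int_0^1g(s)\,ds=\sum n\eta_n\ge\int_0^t\langle S(s)b,v(t-s)\rangle\,ds\ge-\int_0^tg(s)\,ds.$$
Thus $t\ge1$, and $\bar u$ is time optimal with $\bar t=1$. All the hypotheses of [4, Theorem 3.1] are satisfied.

Let $(\mu,z)\ne0$ be any pair satisfying (3.2) and (3.3). Since $M=E$, we have $\mu=0$. So $z$ is given by a nonzero sequence $\{z_n\}$, and
$$B^*\bar z(1-t)=B^*S(t)^*z=\Big(\sum n^{-1}e^{-nt}z_n,\ \{n^{-2}e^{-nt}z_n\}\Big).$$
The second component is not zero. By (3.3), for almost every $t$ it must be a positive multiple of $S(t)b=\{n^{-1}e^{-nt}\}$. Hence $z_n=\lambda n$ with $\lambda>0$. The first component is then $\lambda/(e^t-1)$, which is not integrable at $0$. Therefore $z\notin E_1^*(K,B)$.

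**5. Final observations.**

**Remark 5.1.** The step of [4] that fails in Example 4.1 is the two-sided estimate (3.15) of that paper, stated for controls with values in a ball contained in $U$. Separation supplies only one side. The other follows by symmetry if the ball is centered at the origin, and in that case (d) holds. Condition (d) also holds in the applications in Sections 6 and 8 of [4], where $U$ is a unit ball.

**Remark 5.2.** In [4], $E^*(K)$ is introduced as the completion of $E^*$ in the norm $\|(K^{-1})^*z\|$, and is then identified with $D(K)^*$. The two spaces agree if $D(K^*)$ is dense in $E^*$, for instance if $E$ is reflexive and $K$ is densely defined. In general the theorem requires the dual, which is the space we have used.

To see this, take $E=M=\ell^1$, $A\{y_n\}=\{-ny_n\}$, $K=-A$, $B=0$ and $\zeta=\{2^{-n}\}$, with target $Y=\{y\in D(K):\|Ky\|\le\|KS(1)\zeta\|\}$. The optimal time is $1$, and the only nonzero normals to $Y$ at $S(1)\zeta$ are the positive multiples of $z=\{n\}$. The completion consists of the sequences with $z_n/n\to0$, so it contains none of them.
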